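# Tight Competitive Ratios for Chasing Well-Conditioned Convex Functions via a Segment Test

Claude

*Autonomous unpublished manuscript*

## Abstract

When an objective is modified again and again, a decision maker pays both for keeping a poor solution and for changing it. Convex function chasing asks how well this can be done online, compared with an optimum that knows every modification in advance. For functions of condition number $\kappa$ in Euclidean space, Argue, Gupta and Guruganesh proved a dimension-free competitive ratio of $O(\sqrt\kappa)$ and a lower bound of $\Omega(\kappa^{1/3})$, and left the gap open. We close it up to an additive constant: the optimal ratio lies between $\kappa^{1/3}$ and $\kappa^{1/3}+7$ for every $\kappa\ge1$. The analysis confines the unknown offline solution to a sphere and to a half space, and uses both restrictions in every step. The algorithm is deterministic and remembers one scalar besides its position, while the lower bound also holds for randomized algorithms. The same method gives the optimal ratio $(1+o(1))\kappa^{1/(p+1)}$ for growth of order $p$, and $\Theta(\sqrt\kappa)$ for convex well-centered functions.

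## 1. INTRODUCTION

Many optimization problems have to be solved repeatedly while their data change. A data center adapts its capacity to the load [1], and a classifier is adapted when training instances are added or removed. Changing the solution is costly in itself, so following the exact minimizer can be wasteful. In *convex function chasing*, convex functions $f_1,f_2,\dots$ on $\mathbb R^d$ arrive one at a time. After seeing $f_t$, the algorithm chooses $x_t$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. Its competitive ratio compares the total with that of the best offline sequence. Earlier work falls into two categories.

The first category allows arbitrary convex functions or convex bodies. Friedman and Linial [2] introduce the problem for bodies, where the ratio is $\Omega(\sqrt d)$. Bubeck et al. [3] obtain a finite ratio in every dimension. Argue et al. [4] and Sellke [5] reduce it to $O(d)$.

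The second category restricts the functions in order to remove the dimension. Chen et al. [6] introduce online balanced descent, which projects onto a level set, and analyze it for functions of linear growth. Goel et al. [7] obtain the optimal ratio for strongly convex functions when the movement cost is the *squared* distance. For the distance itself, Argue, Gupta and Guruganesh [8] study functions of condition number $\kappa$. They prove that moving towards the minimizer is $O(\kappa)$-competitive, even for the wider class of well-centered functions. They also prove that a version of balanced descent is $O(\sqrt\kappa)$-competitive, and that every algorithm has ratio $\Omega(\kappa^{1/3})$. To our knowledge these were the best bounds, so the correct exponent was unknown.

Our approach comes from the sensitivity analysis of classifiers. Okumura et al. [9] bound linear scores of a retrained classifier, without computing it, by enclosing it in a sphere. Zhou et al. [10], following the region tests used for feature screening [11], cut this sphere with a half space derived from convexity and bound the score over the remaining segment. We apply this idea to another point that cannot be computed, the current position of the offline optimum. The linear score is now the progress that our step makes towards that point. We use the idea of [10], but none of its statements.

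Three other ingredients are borrowed. Our step has the form of the regularized balanced descent of [7], where the weights are fixed. The distance to the offline point serves as a potential in [6, 8]. Our main hard instance is the random-sign family of [8], taken at a different scale and compared with a moving offline solution. The new elements are the rule for the step size and a potential in which the step size is an extra coordinate.

The results are as follows.

- Firstly, the optimal dimension-free ratio for condition number $\kappa$ lies in $[\kappa^{1/3},\kappa^{1/3}+7]$. The algorithm permits convex constraints and needs no advance knowledge of $\kappa$.
- Secondly, for growth of order $p\ge1$, the optimal ratio is $(1+o(1))\kappa^{1/(p+1)}$ as $\kappa\to\infty$.
- Thirdly, for convex well-centered functions, which need not be smooth, the optimal ratio is $\Theta(\sqrt\kappa)$. This improves the $O(\kappa)$ bound of [8] in the convex Euclidean case.

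Section 2 defines the problem and the three tasks. Section 3 develops the segment test and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. NOTATION AND BACKGROUND

We first describe the online model and then the function classes.

### 2.1 Problem Setup

All norms are Euclidean. A closed convex set $X\subseteq\mathbb R^d$ and a point $x_0\in X$ are given. In round $t=1,\dots,T$, the algorithm receives a convex function $f_t:\mathbb R^d\to[0,\infty)$ and then chooses $x_t\in X$. We write

$$
\mathrm{ALG}=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big),\qquad
\mathrm{OPT}=\inf_{y_1,\dots,y_T\in X}\sum_{t=1}^T\big(f_t(y_t)+\|y_t-y_{t-1}\|\big),
$$

where $y_0=x_0$. An algorithm is $\rho$-competitive if $\mathbb E\,\mathrm{ALG}\le\rho\,\mathrm{OPT}$ for every fixed input. The *optimal ratio* of a class is the infimum of the $\rho$ achievable in all dimensions. Our upper bounds hold for every $X$, and our lower bounds use $X=\mathbb R^d$.

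In each class below, $f_t$ has a unique minimizer $v_t$ over $\mathbb R^d$. Subtracting $f_t(v_t)$ from $f_t$ lowers ALG and OPT by the same nonnegative amount. A ratio $\rho\ge1$ for the shifted functions therefore holds for the original ones, and we assume $f_t(v_t)=0$. We also define

$$
f^{[\eta]}(y)=\max_{\|e\|\le1}f(y+\eta e).
$$

### 2.2 Chasing tasks

In every task $\kappa\ge1$. The scale $\alpha_t>0$ may change between rounds and is revealed with $f_t$.

**Task 1. Well-conditioned functions.** The function $f_t$ is $\alpha_t$-strongly convex, and its gradient is $\kappa_t\alpha_t$-Lipschitz. Here $1\le\kappa_t\le\kappa$, and $\kappa_t$ is also revealed with $f_t$.

**Task 2. Growth of order $p$.** For a fixed $p\ge1$, we have $f_t(x)\ge\alpha_t\|x-v_t\|^p$, and $f_t^{1/p}$ is $(\kappa\alpha_t)^{1/p}$-Lipschitz.

For $p=2$, this includes smooth convex functions with quadratic growth, even if they are not strongly convex. For $p=1$, it is the Lipschitz case of the class in [6]. We recall an $O(\alpha^{-1/2})$ bound for that class, attributed to Y. Lin in [12], so we claim no novelty for the exponent at $p=1$.

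**Task 3. Convex well-centered functions.** We assume only convexity and

$$
\alpha_t\|x-v_t\|^2\le f_t(x)\le\kappa\alpha_t\|x-v_t\|^2 .
$$

In Tasks 1 and 3 we set $p=2$.

## 3. CHASING VIA SEGMENT TEST

In this section, we restrict the offline point to a region, bound the progress of one step over that region, and apply the bound to the three tasks.

The following informal calculation explains the exponent in Task 1 and is not used in the proofs. Suppose that our loss is $F$ and the offline loss is at most $F/\rho$. Strong convexity puts the offline point in a sphere of radius about $\sqrt{F/(\alpha\rho)}$. Convexity and smoothness put it beyond a plane at distance about $\sqrt{F/(\kappa\alpha)}$ from us. So we can approach the whole segment at a rate of about $\sqrt{\rho/\kappa}$ per unit of movement. A potential argument needs the rate $1/\rho$, which suggests $\rho\approx\kappa^{1/3}$.

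### 3.1 Region Test

Fix a convex function $f$ with minimizer $v$, two points $x,y$, and a number $\eta>0$. Put

$$
D=\|x-y\|,\qquad s=\|y-v\|,\qquad h_\eta(D,s)=D^2-\eta D-(D+\eta)s .
$$

#### 3.1.1 Sphere

The point $y$ lies on the sphere of radius $s$ about $v$, and in every task the loss $f(y)$ bounds $s$.

**Lemma 1 (Sphere Test).** If $\|e\|\le1$, then $\langle x-v,\;x-y-\eta e\rangle\ge h_\eta(D,s)$.

*Proof.* Write $x-v=(x-y)+(y-v)$. The Cauchy–Schwarz inequality gives $\langle x-v,x-y\rangle\ge D^2-sD$ and $\langle x-v,e\rangle\le D+s$. ∎

#### 3.1.2 Half Space

A subgradient at $x$ confines the entire ball of radius $\eta$ about $y$ to a half space. This margin will pay for the movement.

**Lemma 2 (Half Space Test).** If $\xi\in\partial f(x)$ and $\|e\|\le1$, then $\langle\xi,\;x-y-\eta e\rangle\ge f(x)-f^{[\eta]}(y)$.

*Proof.* By convexity, $f^{[\eta]}(y)\ge f(y+\eta e)\ge f(x)+\langle\xi,y+\eta e-x\rangle$. ∎

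#### 3.1.3 Segment

We combine the two tests with a multiplier $\nu\ge0$.

**Theorem 1 (Segment Test).** Let $x^-\in X$, and let

$$
x=\arg\min_{u\in X}\Big\{f(u)+\frac\nu2\|u-v\|^2+\frac1{2\eta}\|u-x^-\|^2\Big\}. \tag{1}
$$

Let $Q=f(x)+\|x-x^-\|$ be the cost of this step. Then every $y\in X$ satisfies

$$
\frac1\eta\langle x^--x,\;x-y\rangle\ \ge\ Q-f^{[\eta]}(y)+\nu\,h_\eta(D,s). \tag{2}
$$

*Proof.* Put $\Delta=x^--x$. By optimality in (1), there is $\xi\in\partial f(x)$ such that $g=\xi+\nu(x-v)$ satisfies

$$
\langle\eta g-\Delta,\;u-x\rangle\ge0\qquad\text{for all }u\in X. \tag{3}
$$

Let $e=\Delta/\|\Delta\|$, or $e=0$ if $\Delta=0$. Taking $u=x^-$ in (3) gives $\eta\langle g,e\rangle\ge\|\Delta\|$. Taking $u=y$ then gives

$$
\frac1\eta\langle\Delta,x-y\rangle\ge\langle g,x-y\rangle\ge\|\Delta\|+\langle g,\;x-y-\eta e\rangle .
$$

Apply Lemma 2 to $\xi$ and Lemma 1 to $\nu(x-v)$. ∎

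### 3.2 The algorithm

The algorithm has a constant $c>0$ and positive parameters $\mu_t,b_t,\rho_t$, which Section 3.3 specifies. Its state is $(x_t,\eta_t)$, with $\eta_0=0$.

**Round $t$.** If $\eta_{t-1}=0$ and $x_{t-1}=v_t$, keep the state. Otherwise, for $\eta>0$, let $x_t(\eta)$ be the point (1) with

$$
f=f_t,\qquad x^-=x_{t-1},\qquad \nu=\mu_t\eta^{p-2},
$$

and let $Q_t(\eta)$ be its cost. Choose any solution $\eta_t>0$ of

$$
c^2(\eta_t-\eta_{t-1})+\rho_tb_t\eta_t^p=Q_t(\eta_t), \tag{4}
$$

and move to $x_t=x_t(\eta_t)$.

Thus the step size rises with the cost incurred and otherwise decays.

**Lemma 3 (Existence of the Step).** Whenever the algorithm has to solve (4), a positive solution exists.

*Proof.* After multiplication by $\eta$, the objective in (1) is 1-strongly convex in $u$ and jointly continuous in $(u,\eta)$. Hence $x_t(\eta)$ and $Q_t(\eta)$ are continuous for $\eta>0$.

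As $\eta\to0$, the left side of (4) tends to $-c^2\eta_{t-1}$. If $\eta_{t-1}>0$, this limit is negative, whereas $Q_t\ge0$. If $\eta_{t-1}=0$, then $x_{t-1}\ne v_t$, and so

$$
Q_t(\eta)\ge\min_u\{f_t(u)+\|u-x_{t-1}\|\}>0 .
$$

In both cases the left side is smaller than the right side for small $\eta$.

Comparing $x_t(\eta)$ with $x_{t-1}$ in (1) gives, as $\eta\to\infty$,

$$
\eta f_t(x_t(\eta))+\tfrac12\|x_t(\eta)-x_{t-1}\|^2=O(\eta+\eta^{p-1}).
$$

Hence $Q_t(\eta)=o(\eta^p)$, and the left side is larger for large $\eta$. The intermediate value theorem gives a solution. ∎

Equation (4) is chosen so that $Q$ cancels in (2). What remains is an inequality about a single function.

**Theorem 2 (Bound on the Offline Optimum).** Suppose that for every $t$, $\eta>0$, $y\in\mathbb R^d$ and $D\ge0$,

$$
f_t^{[\eta]}(y)-\mu_t\eta^{p-2}h_\eta(D,s)-\rho_tb_t\eta^p\ \le\ \frac N\eta\big(f_t(y)-b_t\eta^p\big), \tag{5}
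$$

where $s=\|y-v_t\|$ and $N=\sqrt{D^2+c^2\eta^2}$. Then

$$
\mathrm{ALG}=c^2\eta_T+\sum_t\rho_tb_t\eta_t^p,\qquad
\mathrm{OPT}\ge c\,\eta_T+\sum_tb_t\eta_t^p . \tag{6}
$$

In particular, $\mathrm{ALG}\le\max\{c,\rho_1,\dots,\rho_T\}\,\mathrm{OPT}$.

*Proof.* A round that keeps the state by the first rule has zero cost and $\eta_t=\eta_{t-1}=0$. Summing (4) over the other rounds gives the identity for ALG.

Fix $y_1,\dots,y_T\in X$, and define the following norms in $\mathbb R^{d+1}$:

$$
N_t=\|(x_t-y_t,\;c\eta_t)\|,\qquad N_t^-=\|(x_{t-1}-y_t,\;c\eta_{t-1})\| .
$$

We claim that

$$
N_t-N_t^-\le f_t(y_t)-b_t\eta_t^p. \tag{7}
$$

If $\eta_t=0$, the state is unchanged and (7) is immediate. Otherwise $N_t>0$, and the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
N_tN_t^-&\ge\langle x_t-y_t,\;x_{t-1}-y_t\rangle+c^2\eta_t\eta_{t-1}\\
&=N_t^2+\langle x_{t-1}-x_t,\;x_t-y_t\rangle-c^2\eta_t(\eta_t-\eta_{t-1}).
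\end{aligned}
$$

Let $D=\|x_t-y_t\|$ and $s=\|y_t-v_t\|$. Substituting (2) and (4), we obtain

$$
N_t(N_t-N_t^-)\le\eta_t\Big(f_t^{[\eta_t]}(y_t)-\mu_t\eta_t^{p-2}h_{\eta_t}(D,s)-\rho_tb_t\eta_t^p\Big).
$$

Now (5) yields (7).

The triangle inequality gives $N_t^-\le N_{t-1}+\|y_t-y_{t-1}\|$. Therefore

$$
N_t-N_{t-1}+b_t\eta_t^p\le f_t(y_t)+\|y_t-y_{t-1}\| .
$$

Sum over $t$, and use $N_0=0$ and $N_T\ge c\eta_T$. ∎

### 3.3 Chasing tasks

We always take $\mu_t=\alpha_t\mu$ and $b_t=\alpha_tb$, with $\mu$ and $b$ independent of the scale. To check (5), measure lengths in units of $\eta$ and losses in units of $\alpha_t\eta^p$. The function becomes $f(u)=f_t(\eta u)/(\alpha_t\eta^p)$, which belongs to the same class with scale $1$. Condition (5) becomes

$$
E:=f^{[1]}(y)-Nf(y)+\mu(D+1)s-\mu(D^2-D)+bN\ \le\ \rho_t\,b, \tag{8}
$$

where now $N=\sqrt{D^2+c^2}$.

#### 3.3.1 Well-conditioned functions

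**Theorem 3 (Task 1).** Take $c=2$. In round $t$, put $k=\kappa_t^{1/3}$ and

$$
\mu=k,\qquad b=\tfrac32k^2,\qquad\rho_t=k+7 .
$$

Then the algorithm is $(\kappa^{1/3}+7)$-competitive.

*Proof.* The normalized function $f$ is 1-strongly convex, and its gradient is $k^3$-Lipschitz. Thus $r(u)=f(u)-\frac12\|u-v\|^2$ is nonnegative and satisfies

$$
r(y+w)\le r(y)+\langle\nabla r(y),w\rangle+\frac{k^3}2\|w\|^2 .
$$

Let $G=\|\nabla r(y)\|$. The choice $w=-\nabla r(y)/k^3$ shows that $r(y)\ge G^2/(2k^3)$. Since also $\|\nabla f(y)\|\le G+s$, we have

$$
f(y)\ge\frac{s^2}2+\frac{G^2}{2k^3},\qquad f^{[1]}(y)\le f(y)+G+s+\frac{k^3}2 .
$$

Put $z=N-1\ge1$. Substitute these two bounds into (8), and maximize over $G$ and $s$. This gives

$$
E\le\frac{k^3}{2z}+\frac{(1+k(D+1))^2}{2z}+\frac{k^3}2-k(D^2-D)+\frac32k^2(z+1). \tag{9}
$$

From $D^2=z^2+2z-3$ and $D\le z+1$ we get

$$
(D+1)^2\le z(z+4)\le5z^2,\qquad D^2-D\ge z^2+z-4 .
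$$

As $k\ge1$, it follows that

$$
\frac{(1+k(D+1))^2}{2z}\le\frac{k^2(z+4)}2+\sqrt5\,k+\frac12\le\frac{k^2(z+4)}2+3k .
$$

Inserting these estimates into (9) and completing the square,

$$
E\le\frac32k^3+\frac72k^2+7k+k\Big[\frac{k^2}{2z}-(k-z)^2-z\Big].
$$

The bracket is nonpositive, because $k^2\le2(k-z)^2+2z^2$ and $z\ge1$. Hence

$$
E\le\frac32k^3+\frac{21}2k^2=\rho_tb,
$$

and Theorem 2 applies. ∎

The theorem covers the classifiers of [9, 10] when their data are modified repeatedly.

**Corollary 1 (Classifiers under Data Modification).** Let $F_t(x)$ be $\frac C2\|x\|^2$ plus the average loss of the linear classifier $x$ on a nonempty data set $\mathcal D_t$. The data sets may change arbitrarily, with labels $\pm1$ and features of norm at most $R$. For any $\lambda>0$, charge $F_t(x_t)-\min F_t+\lambda\|x_t-x_{t-1}\|$ in round $t$. Then the ratio $(1+R^2/(4C))^{1/3}+7$ is achievable for the logistic loss, and $(1+2R^2/C)^{1/3}+7$ for the squared hinge loss.

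*Proof.* The gradients of the two average losses have Lipschitz constants at most $R^2/4$ and $2R^2$. Apply Theorem 3 to $(F_t-\min F_t)/\lambda$. ∎

#### 3.3.2 Growth of order $p$

**Theorem 4 (Task 2).** Let $0<\varepsilon<1$ and $k=\kappa^{1/(p+1)}$. Take

$$
c=\varepsilon^{-p},\quad\mu=(1-\varepsilon)^2pk^{p-1},\quad b=(p+1)k^p,\quad\rho_t=\rho:=(1-\varepsilon)^{-p-2}k+\varepsilon^{-2p}.
$$

Then the algorithm is $\rho$-competitive.

*Proof.* Let $\varphi=f(y)^{1/p}$, so that $s\le\varphi$. The Lipschitz condition and the convexity of the $p$-th power give

$$
f^{[1]}(y)\le(\varphi+\kappa^{1/p})^p\le\varepsilon^{1-p}\varphi^p+(1-\varepsilon)^{1-p}k^{p+1}.
$$

Since $N\ge c\ge1/\varepsilon$, we have

$$
\varepsilon^{1-p}\le\varepsilon N,\qquad D+1\le(1+\varepsilon)N,\qquad D^2-D\ge(1-\varepsilon)N^2-c^2 .
$$

The terms of (8) that involve $\varphi$ or $s$ therefore total at most

$$
(1-\varepsilon)N\,(pk^{p-1}\varphi-\varphi^p)\le(p-1)k^pN,
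$$

by Young's inequality. It follows that

$$
\begin{aligned}
E&\le(1-\varepsilon)^{1-p}k^{p+1}+2pk^pN-(1-\varepsilon)^3pk^{p-1}N^2+pk^{p-1}c^2\\
&\le\big((1-\varepsilon)^{1-p}+p(1-\varepsilon)^{-3}\big)k^{p+1}+pk^{p-1}c^2\ \le\ \rho b,
\end{aligned}
$$

where the second line maximizes over $N$. As $c\le\rho$, Theorem 2 applies. ∎

#### 3.3.3 Convex well-centered functions

**Theorem 5 (Task 3).** Let $k=\sqrt\kappa$, and take $c=2k$, $\mu=k$, $b=6k^2$ and $\rho_t=14k$. Then the algorithm is $14\sqrt\kappa$-competitive.

*Proof.* Let $\|e\|\le1$. The point $y+e$ is a convex combination of $y$ and $y+(s+1)e$, with weight $1/(s+1)$ on the latter. Thus

$$
f^{[1]}(y)\le f(y)+\frac{k^2(2s+1)^2}{s+1}\le f(y)+k^2(4s+1).
$$

Since $N\ge2k\ge2$, we have

$$
N-1\ge\frac N2,\qquad 4k^2+k(D+1)\le\frac72kN,\qquad D^2-D\ge\frac{N^2}2-4k^2 .
$$

Using $f(y)\ge s^2$, and maximizing first over $s$ and then over $N$,

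$$
\begin{aligned}
E&\le k^2+\frac72kNs-\frac N2s^2-\frac k2N^2+4k^3+6k^2N\\
&\le5k^3+\frac{97}8k^2N-\frac k2N^2\ \le\ 79k^3\ \le\ \rho_tb .
\end{aligned}
$$

Theorem 2 applies. ∎

## 4. Tightness Results

In this section, we prove matching lower bounds. We take $X=\mathbb R^d$, $x_0=0$ and $T=d$. The vectors $e_1,\dots,e_d$ form the standard basis, and $\sigma_1,\dots,\sigma_d$ are independent uniform signs. The function $f_t$ depends only on $\sigma_1,\dots,\sigma_t$. We bound the expected online cost from below, and the offline cost from above for every choice of signs. The bounds therefore apply to randomized algorithms.

### 4.1 Results on Tasks 1 and 2

**Theorem 6 (Lower Bound for Tasks 1 and 2).** For every $p\ge1$ and $0<\varepsilon<1$, there is a constant $K=K(p,\varepsilon)$ with the following property. Let $\kappa\ge1$, $k=\kappa^{1/(p+1)}$ and $d\ge Kk^2$. Then every algorithm for Task 2 has ratio at least $(1-\varepsilon)k$. For $p=2$, the same holds for Task 1.

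*Proof.* For a number $\beta>0$ chosen below, put $\alpha=\beta/\kappa$ and

$$
f_t(u)=\Big(\beta^{2/p}\sum_{i\le t}(u_i-\sigma_i)^2+\alpha^{2/p}\sum_{i>t}u_i^2\Big)^{p/2}.
$$

The function $f_t^{1/p}$ is a norm of $u-v_t$, where $v_t=\sum_{i\le t}\sigma_ie_i$. This norm lies between $\alpha^{1/p}\|\cdot\|$ and $\beta^{1/p}\|\cdot\|$, so $f_t$ belongs to Task 2. For $p=2$, it is a quadratic of condition number at most $\kappa$.

(a) *The online cost.* We may assume that $\mathbb E\,\mathrm{ALG}<\infty$, so all positions are integrable. Let $m_{t,i}$ be the number $\mathbb E[\sigma_ix_{t,i}]$ clipped to $[0,1]$. Independence gives $m_{t,i}=0$ for $i>t$. Put

$$
q_t=\sum_{i\le t}(1-m_{t,i})e_i,\qquad\ell_t=\|q_t\|\le\sqrt t .
$$

Clipping increases neither the distance between two numbers nor the distance to $1$. Jensen's inequality therefore gives $\mathbb Ef_t(x_t)\ge\beta\ell_t^p$ and

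$$
\mathbb E\|x_t-x_{t-1}\|\ge\|m_t-m_{t-1}\|=\|q_{t-1}+e_t-q_t\|\ge\sqrt{\ell_{t-1}^2+1}-\ell_t .
$$

Define

$$
A(\beta)=\min_{\ell\ge0}\Big\{\sqrt{\ell^2+1}-\ell+\beta\ell^p\Big\}.
$$

Summing over $t$, shifting the index in the square root, and using $\ell_0=0$, we obtain

$$
\mathbb E\,\mathrm{ALG}\ge dA(\beta)+1-\sqrt{\ell_d^2+1}\ge dA(\beta)-\sqrt d. \tag{10}
$$

(b) *The offline cost.* For $D>0$, put $\gamma=D/\sqrt{1+D^2}$. For $t\ge1$, define

$$
y_{t,i}=\sigma_i\gamma^{\max(i-t,0)} .
$$

Since $\sum_{j\ge1}\gamma^{2j}=D^2$, we have $f_t(y_t)\le\alpha D^p$. For $t\ge2$,

$$
\|y_t-y_{t-1}\|\le\frac{1-\gamma}{\sqrt{1-\gamma^2}}=\sqrt{1+D^2}-D\le\frac1{2D}.
$$

The first move has length at most $\sqrt{1+D^2}\le D+1/(2D)$. Hence

$$
\mathrm{OPT}\le D+d\Big(\frac1{2D}+\alpha D^p\Big). \tag{11}
$$

(c) *The choice of scale.* Let $A_*$ be the minimum of $1/(2u)+u^p$ over $u>0$, attained at $u_*$. Write $\beta=\delta^{p+1}$. The substitution $\ell=u/\delta$ gives

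$$
\frac{A(\beta)}\delta=\min_{u\ge0}\Big\{\frac1{\sqrt{u^2+\delta^2}+u}+u^p\Big\}\le A_* .
$$

A minimizer satisfies $2u+\delta\ge1/A_*$, so it stays away from zero as $\delta\to0$. Away from zero, the expression converges uniformly to $1/(2u)+u^p$. Thus $A(\beta)/\delta\to A_*$.

Fix $\delta=\delta(p,\varepsilon)$ such that $A(\beta)\ge(1-\varepsilon/3)A_*\delta$, and take $D=ku_*/\delta$. Then (10) and (11) become

$$
\mathbb E\,\mathrm{ALG}\ge dA_*\delta\Big(1-\frac\varepsilon3-\frac1{A_*\delta\sqrt d}\Big),\qquad
\mathrm{OPT}\le\frac{dA_*\delta}k\Big(1+\frac{u_*k^2}{A_*\delta^2d}\Big).
$$

For $K$ large enough, the last term in each parenthesis has absolute value at most $\varepsilon/3$. The ratio is then at least $k(1-2\varepsilon/3)/(1+\varepsilon/3)\ge(1-\varepsilon)k$. ∎

### 4.2 Results on Task 3

Without smoothness, a regularized hinge loss already forces the exponent $1/2$.

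**Theorem 7 (Lower Bound for Task 3).** Let $\kappa\ge2$ and $d=\lceil\kappa\rceil$. Then every algorithm for Task 3 has ratio at least $\sqrt\kappa/3$.

*Proof.* Put $\alpha=d^{-3/2}$, $v_t=(1+\sqrt d)\sigma_te_t$ and

$$
f_t(u)=\max(1-\sigma_tu_t,\,0)+\alpha\|u-v_t\|^2 .
$$

With $s=\|u-v_t\|$, the first term is at most $\max(s-\sqrt d,0)\le s^2/(4\sqrt d)$. Hence

$$
\alpha s^2\le f_t(u)\le(1+d/4)\,\alpha s^2\le\kappa\alpha s^2 ,
$$

and $f_t$ belongs to Task 3.

The online cost of round $t$ is at least

$$
1-\sigma_tx_{t,t}+|x_{t,t}-x_{t-1,t}|\ge1-\sigma_tx_{t-1,t}.
$$

Given the past, the right side has expectation $1$. So $\mathbb E\,\mathrm{ALG}\ge d$. Staying at $(\sigma_1,\dots,\sigma_d)$ from the first round costs at most $\sqrt d+2\alpha d^2=3\sqrt d$. ∎

Replacing $f_t(u)$ by $Lf_t(u/L)$ multiplies all costs by $L$ and preserves $\kappa$. Both lower bounds therefore remain valid if the definition of competitiveness allows an additive constant.

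**Corollary 2 (Optimal Ratios).** For deterministic and for randomized algorithms, the optimal ratios satisfy the following bounds.

| Class | Lower bound | Upper bound |
|---|---|---|
| Well-conditioned | $\kappa^{1/3}$ | $\kappa^{1/3}+7$ |
| Growth of fixed order $p$ | $\kappa^{1/(p+1)}$ | $(1+o(1))\,\kappa^{1/(p+1)}$ as $\kappa\to\infty$ |
| Convex well-centered | $\sqrt\kappa/3$ | $14\sqrt\kappa$ |

*Proof.* Combine Theorems 3–7. Let $\varepsilon\to0$ in Theorem 6. In Theorem 4, let $\varepsilon\to0$ sufficiently slowly as $\kappa\to\infty$. For $\kappa<2$, the last lower bound holds because every ratio is at least $1$. ∎

## 5. Conclusion

We determined the dimension-free competitive ratio for chasing well-conditioned convex functions up to an additive constant. It is $\kappa^{1/3}+O(1)$, which closes the gap left in [8]. One algorithm, analyzed through one segment test, also attains the optimal leading term for every order of growth and the optimal order for convex well-centered functions. By (6), it bounds the offline optimum from both sides at all times without computing it.

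Some limitations remain. The additive term is only located between $0$ and $7$. The lower bound for Task 1 needs dimension of order $\kappa^{2/3}$, and we do not determine the ratio in smaller dimensions. We assume that (1) and (4) are solved exactly. Finally, the segment test relies on an inner product, so other norms require a different argument.
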